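\documentclass[onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Hcal{\mathcal{H}}
\def\Remp{R_{\mathrm{emp}}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Risk Bounds for Kernel Optimal Scoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the risk bounds of Lapanowski and Gaynanova for two-group kernel optimal scoring. The errors in the two estimated class scores always have the same sign, so their average absolute value equals the absolute value of a mean of independent variables. The gap between empirical and expected risk is then controlled by one sample moment matrix. The proof needs no symmetrization, covering numbers, contraction inequality or union bound. It also removes the covering factor from the original bounds and gives absolute constants, which improves the guaranteed rate from $n^{-1/4}$ to $n^{-1/2}$.
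\end{abstract}

\section{Introduction}

Kernel optimal scoring (KOS) is a nonlinear form of discriminant analysis. It replaces each class label with a numerical score \cite{HTB} and fits the scores by least squares in a reproducing kernel Hilbert space (RKHS). A risk bound for KOS has two obstacles to overcome. The fitted function ranges over an infinite-dimensional ball, and the scores and the centering are computed from the whole sample, which makes the terms of the empirical risk dependent.

Lapanowski and Gaynanova \cite[Theorems 1 and 2]{LG} proved that the expected risk of KOS is unlikely to be much larger than either the best risk in the ball or the empirical risk. They treat the two obstacles separately. For the first they use symmetrization, $\varepsilon$-nets and an entropy estimate from \cite{SS}. For the second they introduce an auxiliary risk and its minimizer, and apply a tail bound for the ratio of class sizes from \cite{GW} together with a Taylor expansion. The argument takes four supplementary theorems and seven lemmas.

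This paper handles both obstacles with one concentration inequality. Both scores decrease as the proportion of the first class increases. An error in that proportion therefore moves every response in the same direction, and the total absolute error in the responses can be computed exactly. What remains of the gap between the two risks is linear in a single average of independent bounded matrices.

Our contributions are (i) an exact identity for the error in the estimated scores; (ii) a proof of both theorems of \cite{LG} from this identity and a Hoeffding inequality, each proved here in a few lines; and (iii) stronger conclusions, with no covering factor and with constants that do not depend on the model.

\subsection{Related Work}

We know of no other proof of the theorems of \cite{LG}. Estimated scores are also analyzed in \cite{Gay}, for linear optimal scoring with gaussian classes. For kernel least squares with independent responses, the standard alternative to covering numbers combines symmetrization, the contraction principle and, for tail bounds, the bounded differences inequality; see \cite{BM}, and \cite{PG} for norm-constrained estimators. That route could replace the covering argument in \cite{LG}, but it rests on those three tools and does not address the estimated scores. We use none of the three.

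Two of our ingredients are known. Bounding the uniform deviation of a squared-error risk by the deviation of a moment matrix is the approach of Greenshtein and Ritov \cite{GR}. Its kernel counterpart, concentration of covariance operators in the Hilbert--Schmidt norm, is used in \cite{CD,SZ} and \cite[Appendix B.3]{Bach}. Our Lemma~\ref{lem:hoeffding} is a special case of Pinelis \cite[Theorem 3.5]{Pin}; see also \cite{Hayes,KS}. We prove it for completeness, using the hyperbolic cosine as in \cite{Pin} and the chord argument of Hoeffding \cite{Hoe}, and claim no novelty for it. The step that we have not found in earlier work is the score identity in Lemma~\ref{lem:scores}, which makes these two ingredients sufficient.

\subsection{Notation}

Let $(x,y),(x_1,y_1),\dots,(x_n,y_n)$ be independent and identically distributed. For a scalar- or matrix-valued function $g$, we write $Pg$ for its integral against the law of $(x,y)$, and $P_ng:=n^{-1}\sum_{i=1}^n g(x_i,y_i)$. Vectors and matrices may have countably many entries. The Euclidean, maximum and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$.

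\section{Kernel Optimal Scoring}

\subsection{Sample and Population Scores}

We follow the setting of \cite{LG}. The features are $x\in\R^p$, and the label $y$ equals $(1,0)^\top$ in class 1 and $(0,1)^\top$ in class 2. Class $k$ has probability $\pi_k$ and occurs $n_k$ times in the sample.

\begin{definition}
Let
\begin{equation}\label{eq:scores}
\theta(t):=\bigg(\sqrt{\frac{1-t}{t}},\ -\sqrt{\frac{t}{1-t}}\bigg)^{\top}.
\end{equation}
The \emph{sample scores} are $\widehat\theta:=\theta(n_1/n)$ and the \emph{population scores} are $\theta^*:=\theta(\pi_1)$. The corresponding responses are $\widehat z:=y^\top\widehat\theta$ and $z:=y^\top\theta^*$, with values $\widehat z_i$ and $z_i$ at the $i$th observation.
\end{definition}

Thus $\widehat z_i$ is the sample score of the class containing observation $i$. This makes sense even when a class is missing from the sample: the undefined score is then attached to no observation, and \eqref{eq:scores} gives $\widehat z_i=0$ for all $i$. Direct substitution shows that
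\begin{equation}\label{eq:moments}
Pz=P_n\widehat z=0,\qquad Pz^2=1,\qquad
P_n\widehat z^{\,2}=\begin{cases}1&\text{if }n_1n_2>0,\\ 0&\text{if }n_1n_2=0.\end{cases}
\end{equation}

\subsection{Empirical and Expected Risk}

Let $\Hcal$ be an RKHS of measurable functions on $\R^p$ with feature map $\Phi$, so that $f(x)=\langle\Phi(x),f\rangle_\Hcal$. The empirical and expected risks of a function $f\in\Hcal$ with intercept $\beta\in\R$ are
\[
\Remp(f,\beta):=P_n(\widehat z-\beta-f)^2,\qquad R(f,\beta):=P(z-\beta-f)^2.
\]
KOS centers the features at $\overline\Phi:=P_n\Phi$, which amounts to using the intercept $-\langle\overline\Phi,f\rangle_\Hcal=-P_nf$. Because $P_n\widehat z=0$, its objective is
\begin{equation}\label{eq:profile}
\Remp(f):=\Remp(f,-P_nf)=\min_{\beta\in\R}\Remp(f,\beta).
\end{equation}
For a radius $\tau\ge0$, let $\Hcal_\tau:=\{f\in\Hcal:\|f\|_\Hcal\le\tau\}$. The KOS estimator is any pair
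\begin{equation}\label{eq:kos}
\widehat f\in\argmin_{f\in\Hcal_\tau}\Remp(f),\qquad \widehat\beta:=-P_n\widehat f.
\end{equation}

\section{Error Bounds for Kernel Optimal Scoring}

Each of the following conditions is implied by the assumption with the same number in \cite{LG}.

\begin{assumption}\label{a:prior}
Both $\pi_1$ and $\pi_2$ are positive, so that $\|\theta^*\|_\infty$ is finite.
\end{assumption}

\begin{assumption}\label{a:kernel}
For some $\kappa>0$, the feature map satisfies $\sup_{x}\|\Phi(x)\|_\Hcal\le\kappa$.
\end{assumption}

\begin{assumption}\label{a:separable}
The space $\Hcal$ has a finite or countable orthonormal basis.
\end{assumption}

As in \cite{LG}, let $I_\tau:=\{\beta\in\R:|\beta|\le\|\theta^*\|_\infty+\kappa\tau\}$, and let $(f^*,\beta^*)$ minimize $R$ over $\Hcal_\tau\times I_\tau$. Every $f\in\Hcal_\tau$ satisfies $\sup_x|f(x)|\le\kappa\tau$, and hence $\widehat\beta\in I_\tau$. We now state the two bounds, which are proved in the Appendix.

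\begin{theorem}\label{thm:excess}
Under Assumptions~\ref{a:prior}--\ref{a:separable}, for all $n\ge1$ and $\varepsilon>0$,
\[
\Prob\Big(R(\widehat f,\widehat\beta)>R(f^*,\beta^*)+\varepsilon\Big)
\le2\exp\Big(-\frac{n\varepsilon^2}{1152\,(\|\theta^*\|_\infty+\kappa\tau)^4}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:empirical}
Under Assumptions~\ref{a:prior}--\ref{a:separable}, for all $n\ge1$ and $\varepsilon>0$,
\[
\Prob\Big(R(\widehat f,\widehat\beta)>\Remp(\widehat f)+\varepsilon\Big)
\le2\exp\Big(-\frac{n\varepsilon^2}{288\,(\|\theta^*\|_\infty+\kappa\tau)^4}\Big).
\]
\end{theorem}

Theorems 1 and 2 of \cite{LG} bound the same two probabilities by
\[
C_1\mathcal N_\varepsilon\exp\Big(-\frac{C_3n\varepsilon^2}{(\|\theta^*\|_\infty+\kappa\tau)^4}\Big),
\qquad
\mathcal N_\varepsilon=\Big\{1+\frac{2(\|\theta^*\|_\infty+\kappa\tau)}{\varepsilon}\Big\}\exp\Big(\frac{C_2\tau^2}{\varepsilon^2}\Big),
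\]
for unspecified positive constants. Since $\mathcal N_\varepsilon\ge1$, both follow with $C_1=2$, $C_3=1/1152$ and any $C_2>0$. For a fixed model and a fixed $\tau>0$, the factor $\mathcal N_\varepsilon$ makes the earlier bounds informative only when $\varepsilon$ is at least of order $n^{-1/4}$. Without it, order $n^{-1/2}$ suffices.

\begin{remark}
The proof gives one event, of probability at least $1-\eta$, on which
\[
R(\widehat f,\widehat\beta)\le R(f^*,\beta^*)+34\,(\|\theta^*\|_\infty+\kappa\tau)^2\sqrt{\log(2/\eta)/n}
\]
for all $\tau$ at once; see \eqref{eq:tail} and \eqref{eq:chain}. The radius may therefore depend on the data. This covers the minimizer of $\Remp(f)+\gamma\|f\|_\Hcal^2$ for any data-driven $\gamma>0$, since it solves \eqref{eq:kos} with $\tau$ equal to its own norm.
\end{remark}

\section{Discussion}

The risk bounds for KOS reduce to a deterministic inequality and a tail bound for one sample mean. Estimating the scores calls for no separate probabilistic argument, because their average absolute error can be read off from one entry of that mean.

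Like the theorems of \cite{LG}, ours concern two classes and a kernel fixed in advance, and so do not cover the learned feature weights of sparse KOS. The sign argument uses the fact that two class proportions are described by one parameter. We do not know whether it has an equally simple counterpart for the multi-class scores of \cite{Gay}.

\appendix

\section{Technical Proofs}

Theorems~\ref{thm:excess} and~\ref{thm:empirical} follow from the deterministic Theorem~\ref{thm:uniform}, which uses Lemma~\ref{lem:scores}, and from the tail bound in Lemma~\ref{lem:hoeffding}.

We abbreviate $b:=\|\theta^*\|_\infty$, $M:=\kappa\tau$ and $B:=b+M$. Fix an orthonormal basis of $\Hcal$, identify each element of $\Hcal$ with its coordinate vector, and set
\[
u:=\begin{pmatrix}1\\ \Phi(x)/\kappa\end{pmatrix},\qquad
v:=\begin{pmatrix}z/b\\ \Phi(x)/\kappa\end{pmatrix},\qquad
\Delta:=\big\|(P-P_n)\,uv^\top\big\|_F.
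\]
The quantity $\Delta$ involves neither $\tau$ nor the sample scores.

\subsection{Proofs of Theorems 1 and 2}

\begin{proof}
Matrices of finite Frobenius norm form a separable Hilbert space. We have $\|uv^\top\|_F=\|u\|_2\|v\|_2\le2$, so the centered matrix $uv^\top-P(uv^\top)$ has norm at most $4$. Lemma~\ref{lem:hoeffding} with $c=4$ gives
\begin{equation}\label{eq:tail}
\Prob(\Delta>t)\le2\exp(-nt^2/32),\qquad t>0.
\end{equation}
By \eqref{eq:profile} and \eqref{eq:kos}, $\Remp(\widehat f,\widehat\beta)=\Remp(\widehat f)\le\Remp(f^*)\le\Remp(f^*,\beta^*)$. Applying Theorem~\ref{thm:uniform} at $(\widehat f,\widehat\beta)$ and then at $(f^*,\beta^*)$, we obtain
\begin{equation}\label{eq:chain}
R(\widehat f,\widehat\beta)\le\Remp(\widehat f)+3B^2\Delta\le R(f^*,\beta^*)+6B^2\Delta.
\end{equation}
Taking $t=\varepsilon/(6B^2)$ in \eqref{eq:tail} proves Theorem~\ref{thm:excess}, and taking $t=\varepsilon/(3B^2)$ proves Theorem~\ref{thm:empirical}.
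\end{proof}

\subsection{Supplementary Theorem}

\begin{theorem}\label{thm:uniform}
Under Assumptions~\ref{a:prior}--\ref{a:separable}, for every sample, every $\tau\ge0$ and all $(f,\beta)\in\Hcal_\tau\times I_\tau$,
\[
|R(f,\beta)-\Remp(f,\beta)|\le3B^2\Delta.
\]
\end{theorem}

\begin{proof}
For square-summable vectors $a$ and $a'$, linearity and the Cauchy--Schwarz inequality give
\[
\big|(P-P_n)\{(a^\top u)(v^\top a')\}\big|=\big|a^\top\{(P-P_n)\,uv^\top\}a'\big|\le\|a\|_2\|a'\|_2\,\Delta.
\]
The vector $(1,0)$ has inner product $1$ with $u$, and $(b,0)$ has inner product $z$ with $v$. The vector $(0,\kappa f)$ has norm at most $M$ and inner product $f(x)$ with both $u$ and $v$. Since $Pz=0$, it follows that
\begin{equation}\label{eq:four}
|P_nz|\le b\Delta,\quad |(P-P_n)f|\le M\Delta,\quad |(P-P_n)(zf)|\le bM\Delta,\quad |(P-P_n)f^2|\le M^2\Delta.
\end{equation}
Expanding both risks and using \eqref{eq:moments},
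\[
R(f,\beta)-\Remp(f,\beta)
=\underbrace{(P-P_n)(f^2+2\beta f-2zf)}_{I_1}
+\underbrace{2P_n\{(\widehat z-z)f\}}_{I_2}
+\underbrace{1-P_n\widehat z^{\,2}}_{I_3}.
\]
By \eqref{eq:four} and $|\beta|\le B$, we have $|I_1|\le(M^2+2BM+2bM)\Delta$. By Lemma~\ref{lem:scores} and \eqref{eq:four}, $|I_2|\le2M|P_nz|\le2bM\Delta$. The term $I_3$ vanishes unless a class is missing. In that case $|P_nz|$ equals $b$ or $1/b$, where $b\ge1$, and so $I_3=1\le b|P_nz|\le b^2\Delta$. The three bounds add up to $(b^2+6bM+3M^2)\Delta\le3B^2\Delta$.
\end{proof}

\begin{remark}
Samples with a missing class are not discussed in \cite{LG}, and the statements there hold whatever convention is adopted for them. On such a sample $1\le b^2\Delta$, so every pair in $\Hcal_\tau\times I_\tau$ has $R(f,\beta)\le4B^2\le4b^2B^2\Delta$. If an arbitrary such pair is used as the estimator, both theorems hold with the numerical constant in the denominator replaced by $1152\,b^4$. The constants in \cite{LG} are allowed to depend on $b$.
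\end{remark}

\section{Supplementary Lemmas}

\begin{lemma}\label{lem:scores}
Under Assumption~\ref{a:prior}, every sample satisfies $P_n|\widehat z-z|=|P_nz|$.
\end{lemma}

\begin{proof}
Both coordinates of $\theta(t)$ in \eqref{eq:scores} are decreasing in $t$, the first on $(0,1]$ and the second on $[0,1)$. Hence all the differences $\widehat z_i-z_i$ have the sign of $\pi_1-n_1/n$. Therefore $P_n|\widehat z-z|=|P_n(\widehat z-z)|$, which equals $|P_nz|$ because $P_n\widehat z=0$.
\end{proof}

\begin{lemma}\label{lem:hoeffding}
Let $\xi_1,\dots,\xi_n$ be independent mean-zero random elements of a real separable Hilbert space, with $\|\xi_i\|\le c$ for some $c>0$. Then $S:=\xi_1+\dots+\xi_n$ satisfies $\Prob(\|S\|>nt)\le2\exp\{-nt^2/(2c^2)\}$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $\lambda:=t/c^2$. The function $\psi(s):=\cosh(\lambda\sqrt s)=\sum_{k\ge0}\lambda^{2k}s^k/(2k)!$ is increasing and convex on $[0,\infty)$. For a fixed vector $a$ of norm $r$,
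\[
\|a+\xi_i\|^2\le V:=r^2+c^2+2\langle a,\xi_i\rangle.
\]
The variable $V$ lies in the interval $[(r-c)^2,(r+c)^2]$, and $\E V$ is the midpoint. Bounding $\psi$ by its chord over this interval gives
\[
\E\cosh(\lambda\|a+\xi_i\|)\le\E\psi(V)\le\frac{\cosh\{\lambda(r-c)\}+\cosh\{\lambda(r+c)\}}{2}=\cosh(\lambda r)\cosh(\lambda c).
\]
Apply this conditionally on $\xi_1,\dots,\xi_{i-1}$, with $a=\xi_1+\dots+\xi_{i-1}$, for $i=n,\dots,1$. The result is $\E\cosh(\lambda\|S\|)\le\cosh^n(\lambda c)\le\exp(n\lambda^2c^2/2)$. By Markov's inequality and $\cosh s\ge e^s/2$,
\[
\Prob(\|S\|>nt)\le2\exp\Big(-\lambda nt+\frac{n\lambda^2c^2}{2}\Big)=2\exp\Big(-\frac{nt^2}{2c^2}\Big).\qedhere
\]
\end{proof}

\end{document}
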